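# A Short Proof that Measurement Error Is Negligible in Quantile Regressions on Realized Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the result of Žikeš and Baruník that a quantile regression on realized measures has asymptotically the same objective function as the regression on the unobserved components of quadratic variation. Because the check function is Lipschitz, only the average measurement error matters. We control this average for realized variance and median realized variance together, using a pathwise comparison on three consecutive returns. The proof needs no mixing, no convergence rates for realized measures and no prior consistency theorem. It also weakens the growth condition linking the sampling frequency to the number of days, and removes it when jump sizes are independent of jump times.

**JEL:** C14, C21, C58

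**Keywords:** quantile regression, realized measures, measurement error, jumps

## 1 Introduction

Realized measures are commonly used in place of the latent components of price variation. When the number of days $T$ grows together with the number of intraday returns $M$, one has to check that this substitution is harmless. Corradi, Distaso and Swanson (2011) do so for predictive distributions of integrated variance, and Li and Patton (2018) for comparisons of forecast losses. For linear quantile regression, Žikeš and Baruník (2013, Proposition 1), henceforth ZB, show that the feasible and infeasible objective functions are uniformly close if $T^{2/(2k-1)}M^{-1/2}\to0$, where $k\ge2$ indexes the available moments.

Their proof, the only one we know, starts from $k$-th moment bounds on the daily measurement errors. These are partly taken from Corradi et al. (2011), and their proof for the median estimator is omitted. The argument then bounds the largest error in the sample and the probability that it changes the sign of a residual.

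We take a shorter route. First, the signs of the residuals can be ignored, because the check function is Lipschitz. It is enough that the *average* absolute error vanishes, at any rate. Second, this weaker statement can be proved directly. Up to a negligible remainder, three consecutive returns consist either of Brownian increments with constant volatility or of a single jump. In both cases the contribution to each estimator is explicit.

The individual ideas are familiar. The Lipschitz property is standard in quantile regression, and passing from proxy errors to average losses is in the spirit of Li and Patton (2018). Freezing volatility over short intervals is the usual device for power variations (Barndorff-Nielsen, Graversen, Jacod and Shephard, 2006; Jacod, 2008). Using a median to discard an isolated jump is the idea of Andersen, Dobrev and Schaumburg (2012). Our contribution is to combine these into a complete elementary proof.

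Sections 2 and 3 define the realized measures and the regressions. Section 4 states the results, Section 5 compares them with the original formulation, and Section 6 concludes. Appendix A contains the whole proof.

## 2 Theoretical Framework

Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$, let $\sigma$ be adapted and càdlàg, and let $L$ be a counting process. The logarithmic price is

$$X_t=X_0+\int_0^t\sigma_u\,dW_u+J_t,\qquad J_t=\sum_{j=1}^{L_t}\kappa_j. \tag{1}$$

The integrated variance, jump variation and quadratic variation of day $t$ are

$$IV_t=\int_{t-1}^t\sigma_u^2\,du,\qquad JV_t=\sum_{L_{t-1}<j\le L_t}\kappa_j^2,\qquad QV_t=IV_t+JV_t.$$

Put $h=1/M$ with $M\ge3$. Throughout, $s$ runs over the grid $\{0,h,2h,\dots\}$. Let $x_s=(x_{s,1},x_{s,2},x_{s,3})$ be the three consecutive returns in the *window* $(s,s+3h]$, so that $x_{s,i}=X_{s+ih}-X_{s+(i-1)h}$. For $x\in\mathbb R^3$ write $m(x)=\operatorname{med}(|x_1|,|x_2|,|x_3|)$. The realized measures are

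$$RV_{t,M}=\sum_{t-1\le s<t}x_{s,1}^2,\qquad IV_{t,M}=\frac{c}{1-2h}\sum_{t-1\le s<t-2h}m(x_s)^2,\qquad JV_{t,M}=RV_{t,M}-IV_{t,M}.$$

Here $IV_{t,M}$ is the median realized variance of Andersen et al. (2012). Their constant $c=\pi/(6-4\sqrt3+\pi)$ is the normalization for which $c\,\mathbb E[m(Z)^2]=1$ when $Z\sim N(0,I_3)$.

## 3 Linear Quantile Regression Models

For $\alpha\in(0,1)$, let $\rho_\alpha(u)=(\alpha-\mathbf 1\{u<0\})u$ be the check function of Koenker and Bassett (1978). With the first $\ell$ days reserved for lags, the feasible objective function is

$$QR_{T,M}(\beta)=\frac1T\sum_{t=\ell+1}^{\ell+T}\rho_\alpha\big(y_{t+1,M}-\beta_0-\beta_v'v_{t,M}-\beta_z'z_t\big).$$

The response $y_{t+1,M}$ is the return $X_{t+1}-X_t$, the realized variance $RV_{t+1,M}$, or its square root. Each entry of $v_{t,M}$ is a fixed linear combination of the three realized measures and their square roots on days $t-\ell,\dots,t$. Since $JV_{t,M}$ can be negative, square roots are taken of positive parts. The observed regressors $z_t$ are arbitrary. This covers the return regression and the heterogeneous autoregression in ZB's equations (2) and (4), as well as the specification treated in their proof.

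The infeasible objective $QR_T$, with response $y_{t+1}$ and regressors $v_t$, uses $(QV_t,IV_t,JV_t)$ in place of $(RV_{t,M},IV_{t,M},JV_{t,M})$.

## 4 Measurement Error Problem

We work under three assumptions.

**(A1)** The price is given by (1).

**(A2)** The law of $\sigma$ is invariant under shifts by whole days, $\sup_u\mathbb E[\sigma_u^4]<\infty$, and $\sup_j\mathbb E|\kappa_j|^{2k}<\infty$ for some $k\ge1$.

**(A3)** Conditionally on a strictly stationary process $\lambda$ with $\mathbb E[\lambda_0^2]<\infty$, $L$ is a Poisson process with intensity $\lambda$.

These are ZB's assumptions with mixing dropped and the moment conditions on $\sigma$ and $\kappa_j$ relaxed. We have spelled out stationarity and the finiteness of $\mathbb E[\lambda_0^2]$, which ZB use without listing them (see Section 5).

We let $T,M\to\infty$ subject to

$$T^{1/k}/M\to0\qquad\textbf{or}\qquad(\kappa_j)_{j\ge1}\text{ is independent of }L. \tag{2}$$

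ZB's growth condition is equivalent to $T^{4/(2k-1)}/M\to0$. It implies the first alternative, because $1/k<4/(2k-1)$.

Define the daily measurement error

$$D_{t,M}=|RV_{t,M}-QV_t|+|IV_{t,M}-IV_t|,$$

which also bounds $|JV_{t,M}-JV_t|$.

**Lemma 1.** *If (A1)–(A3) and (2) hold, then $T^{-1}\sum_{t=1}^TD_{t,M}\overset{p}{\to}0$.*

The Lipschitz property of $\rho_\alpha$ turns the lemma into the main result.

**Proposition 1.** *Suppose that (A1)–(A3) and (2) hold. Then for every compact parameter set $\Theta$,*

$$\sup_{\beta\in\Theta}|QR_{T,M}(\beta)-QR_T(\beta)|\overset{p}{\to}0 .$$

*In particular, the conclusion holds under (A1)–(A3) whenever $T^{2/(2k-1)}M^{-1/2}\to0$.*

Both proofs are in Appendix A. They allow leverage and any dependence between volatility and jumps. Under the second alternative in (2), $M$ may grow arbitrarily slowly, a conclusion that ZB draw only for $k=\infty$.

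## 5 Comparison with the Original Formulation

Nothing in this section is used in the proof.

### 5.1 The two implicit conditions

ZB invoke stationarity by name when bounding the term $A_{T,M}$ in their proof of the proposition. In proving their lemma, they take the probability of one jump in each of two given grid intervals to be $O(M^{-2})$. By Fatou's lemma, this requires $\mathbb E[\lambda_0^2]<\infty$. The following examples, both with response $RV_{t+1,M}$, show that neither condition can simply be deleted.

*Stationarity.* Take no jumps, $T_n=2^n$ and $M_n=3\cdot4^n$ for $n\ge0$, so that ZB's growth condition holds. On days $T_n/2<t\le T_n$, let $\sigma=1$ on every third grid interval of length $1/M_n$ and $\sigma=0$ elsewhere. This volatility is bounded and deterministic, hence mixing. We have $IV_t=1/3$ for all $t$, but $IV_{t,M_n}=0$ on these days. Give integrated variance the coefficient one and set the other coefficients to zero. Then $QR_{T_n}=0$, whereas $QR_{T_n,M_n}\ge\alpha/6+o_p(1)$.

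*The intensity.* Take $\sigma=0$ and $\kappa_j=1$. Let $\lambda$ be constant on the cells of a uniformly shifted unit lattice, with independent values satisfying $\mathbb P(\lambda>u)=u^{-p}$ for $u\ge1$, where $1<p<2$. A day with $n$ jumps has $RV_{t,M}-QV_t\ge\max(0,n^2/M-n)$, and on the busiest day $n$ is of order $T^{1/p}$. Hence $QR_{T,M}(0)-QR_T(0)$ diverges in probability if $M\sim T^a$ with $0<a<2/p-1$. For large $k$, this choice satisfies ZB's growth condition.

### 5.2 Moment bounds

Our Lemma 1 replaces the bound $\mathbb E|IV_{t,M}-IV_t|^k=O(M^{-k/2})$ on which the original proof rests. With jumps, that bound can fail for $k>2$. Take $\sigma=0$, $\kappa_j=1$ and $\lambda=1$. With probability $e^{-1}(M-1)/M^2$, a day has exactly two jumps and they fall in adjacent grid intervals. On this event $IV_{t,M}-IV_t\ge1$, so the $k$-th moment is at least of order $1/M$. Such days are too rare to affect the average error.

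## 6 Conclusion

The asymptotic equivalence of the two objective functions depends only on the average measurement error, and elementary moment estimates show that this average vanishes. The kink of the check function imposes no restriction on $T$ and $M$. Their relative growth enters our proof once, to control clusters of jumps whose sizes may depend on their arrival times.

## A Proofs

Below, $|\cdot|$ is the Euclidean norm and $C$ is a constant that does not depend on $s$, $t$, $T$ or $M$.

**Proof of Lemma 1.** For the window $(s,s+3h]$, let

- $w_s$ be $\sigma_s$ times the vector of the three increments of $W$, and $d_s$ the vector of the three increments of $J$;
- $N_s$ be the number of jumps, and $K_s$ the sum of their absolute sizes;
- $g_s$ be the square root of the sum of squared jumps in the first interval $(s,s+h]$.

*Step 1: one window.* Set

$$e_s=|x_s-w_s-d_s|+|w_s|\mathbf 1\{N_s=1\}+K_s\mathbf 1\{N_s\ge2\}.$$

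We claim that on every path

$$\Big||x_{s,1}|-(w_{s,1}^2+g_s^2)^{1/2}\Big|\le2e_s,\qquad |m(x_s)-m(w_s)|\le2e_s. \tag{3}$$

The functions involved are 1-Lipschitz, so replacing $x_s$ by $w_s+d_s$ costs at most the first term of $e_s$. After this replacement, consider either pair of quantities compared in (3).

- If $N_s=1$, setting $w_s=0$ moves each by at most $|w_s|$. It also makes them equal, since a single jump gives $|d_{s,1}|=g_s$ and $m(d_s)=0$.
- If $N_s\ne1$, setting $d_s=0$ and $g_s=0$ moves each by at most $K_s$ and makes them equal. Moreover, $K_s=0$ when $N_s=0$.

This proves (3).

*Step 2: the remainder is small on average.* For an array $(u_s)$ write $\|u\|^2=T^{-1}\sum_{0\le s<T}|u_s|^2$, where the sum has $T/h$ terms. We show that $\|e\|\overset p\to0$, taking the three terms of $e_s$ in turn.

For the first term, the Itô isometry and (A2) give

$$\mathbb E\|x-w-d\|^2=\delta_M:=\mathbb E\int_0^2\sum_{0\le s<1}\mathbf 1\{s<u\le s+3h\}(\sigma_u-\sigma_s)^2\,du.$$

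The integrand has at most three nonzero terms. It tends to zero at every continuity point of $\sigma$, hence almost everywhere. It is also bounded in $L^2(\mathbb P\otimes du)$, hence uniformly integrable. Therefore $\delta_M\to0$.

For the second term, $\mathbb E|w_s|^4\le Ch^2$ and $\mathbb P(N_s=1)\le\mathbb E[N_s]\le Ch$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|w\mathbf 1\{N=1\}\|^2\le Ch^{1/2}.$$

For the third term, (A3) gives

$$\mathbb E[N_s^2\mathbf 1\{N_s\ge2\}]\le2\,\mathbb E[N_s(N_s-1)]=2\,\mathbb E\Big(\int_s^{s+3h}\lambda_u\,du\Big)^2\le Ch^2.$$

If the sizes are independent of $L$, then $\mathbb E[K_s^2\mid L]\le CN_s^2$, so $\mathbb E\|K\mathbf 1\{N\ge2\}\|^2\le Ch$. With or without independence, we have

$$\sum_{j\le L_{T+1}}|\kappa_j|^p=O_p(T),\qquad p\in\{2,2k\}. \tag{4}$$

Indeed, the sum can exceed $A^2T$ only if $L_{T+1}>AT$ or $\sum_{j\le AT}|\kappa_j|^p>A^2T$, and each event has probability at most $C/A$ by Markov's inequality. Taking $p=2k$ gives $\max_{j\le L_{T+1}}\kappa_j^2=O_p(T^{1/k})$. Since $K_s^2$ is at most $N_s^2$ times this maximum, $\|K\mathbf 1\{N\ge2\}\|^2=O_p(T^{1/k}h)$. Thus $\|e\|\overset p\to0$ under either alternative in (2).

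Now put $a_s=x_{s,1}^2-w_{s,1}^2-g_s^2$ and $b_s=m(x_s)^2-m(w_s)^2$. By (3), both are bounded in absolute value by $4e_s(|w_s|+g_s+e_s)$. We have $\mathbb E\|w\|^2\le C$, and $\|g\|=O_p(1)$ by (4). The Cauchy–Schwarz inequality yields

$$\frac1T\sum_{0\le s<T}(|a_s|+|b_s|)\le8\|e\|\,\big(\|w\|+\|g\|+\|e\|\big)\overset p\to0. \tag{5}$$

*Step 3: summing over a day.* Define

$$\xi_s=w_{s,1}^2-h\sigma_s^2,\qquad \eta_s=c\,m(w_s)^2-h\sigma_s^2,\qquad R_t=\sum_{t-1\le s<t}h\sigma_s^2-IV_t .$$

The definitions of the realized measures give the identities

$$RV_{t,M}-QV_t=\sum_{t-1\le s<t}(a_s+\xi_s)+R_t,$$

$$(1-2h)(IV_{t,M}-IV_t)=\sum_{t-1\le s<t-2h}(c\,b_s+\eta_s)+R_t+h\big(2IV_t-\sigma_{t-2h}^2-\sigma_{t-h}^2\big).$$

Given $\mathcal F_s$, the vector $w_s$ is $N(0,h\sigma_s^2I_3)$. Hence $\mathbb E[\xi_s\mid\mathcal F_s]=0$ and $\mathbb E[\xi_s^2]\le Ch^2$. As $\xi_s$ is $\mathcal F_{s+3h}$-measurable, terms at least $3h$ apart are uncorrelated. Their daily sum therefore has second moment at most $5M\cdot Ch^2=5Ch$. The same holds for $\eta_s$, by the choice of $c$.

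Next, (A2) and the Cauchy–Schwarz inequality give

$$\mathbb E|R_t|\le\sum_{0\le s<1}\mathbb E\int_s^{s+h}|\sigma_u-\sigma_s|\,|\sigma_u+\sigma_s|\,du\le C\delta_M^{1/2}.$$

The last term of the second identity has $L^1$ norm at most $Ch$. So, apart from the sums of $a_s$ and $b_s$, both right-hand sides tend to zero in $L^1$ uniformly in $t$. Take absolute values and average over $t$. The lemma follows from (5) and $1-2h\ge1/3$. $\square$

**Proof of Proposition 1.** Let $B=\sup_{\beta\in\Theta}|\beta_v|$ and $n=T+\ell+1$. We use $|\rho_\alpha(u)-\rho_\alpha(v)|\le|u-v|$, together with $|\sqrt{u^+}-\sqrt v|\le|u-v|^{1/2}$ for $v\ge0$. Each day enters at most $\ell+2$ terms of the objective function, so

$$\begin{aligned}
\sup_{\beta\in\Theta}|QR_{T,M}(\beta)-QR_T(\beta)|
&\le\frac1T\sum_{t=\ell+1}^{\ell+T}\big(|y_{t+1,M}-y_{t+1}|+B\,|v_{t,M}-v_t|\big)\\
&\le\frac Cn\sum_{t=1}^n\big(D_{t,M}+D_{t,M}^{1/2}\big)\;\le\;C\big(\bar D+\bar D^{1/2}\big).
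\end{aligned}$$

Here $\bar D=n^{-1}\sum_{t=1}^nD_{t,M}$, and the last step is Jensen's inequality. Lemma 1, applied with $n$ in place of $T$, gives $\bar D\overset p\to0$. $\square$
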